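# One-sided box dimension estimation of noisy random fields beyond the resolution of wavelet shrinkage

Claude

*Autonomous unpublished manuscript*

A continuous surface over $[0,1]^N$ is observed at $n^N$ lattice points in Gaussian white noise of unknown variance. We construct lower confidence bounds for its total oscillation that hold simultaneously at all lattice resolutions. They yield an estimator whose limit superior is almost surely the upper box dimension, for every continuous surface. For any given continuous random field the estimator converges if a cutoff grows slowly enough, although no estimator converges to the dimension for all continuous surfaces. For paths of index $\beta\in(0,1)$, universal thresholding of the Haar coefficients stops at boxes of side $n^{-N/(2\beta+N)}$. Our statistic stays strongly consistent down to side $n^{-4N/(8\beta+3N)}$, or down to the lattice spacing when $\beta\le N/8$. For fractional Brownian and Matérn fields of index $\beta$ we also find its limit at finer resolutions. No statistic that avoids overcounting for all continuous surfaces has a larger limit.

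AMS 2000 subject classifications: Primary 62G05, 60G60; secondary 28A80, 62G15.

Keywords and phrases: Box dimension, Empirical characteristic function, Index-β Gaussian field, One-sided inference, Wavelet.

## 1. INTRODUCTION

### 1.1 General aspect

Think of a gray-scale image as a landscape whose height is the intensity of each pixel. The rougher the landscape, the more small boxes are needed to cover it. If $\mathcal C_\delta(A)$ is the least number of cubes of side $\delta$ covering a bounded set $A$, the upper box dimension of $A$ is

$$\overline{\dim}_{\rm B}A=\limsup_{\delta\to0}\frac{\log \mathcal C_\delta(A)}{-\log\delta}.$$

It is written $\dim_{\rm B}A$ when the limit exists. Measurement noise is rough as well, so counting boxes on the recorded landscape overstates the dimension of the true one.

Most statistical work on this problem assumes a model. Hall and Wood [14] analyzed box counting for Gaussian processes, and [13] surveys the main estimators. Gloter and Hoffmann [12] found the optimal rate for the Hurst index of a noisy fractional Brownian motion. Among model-free results, Cont and Das [6] estimate the variation index of a Hölder path under two-sided bounds on its power variations, with small measurement errors. The dimension of a set, estimated from randomly sampled points, is studied in [5].

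The wavelet approach rests on the relation between box counts, oscillations and wavelet coefficients [7, 15, 17]. Wang [21] combined it with the shrinkage of Donoho and Johnstone [10] for curves, and Taheriyoun and Wang [20] treated fields on $[0,1]^N$. Theorem 3.1 of [20] asserts that a statistic formed from thresholded coefficients at resolution $j_n$ converges in probability to the upper box dimension, for any continuous path and any $j_n\to\infty$.

No statistic can have this property for all continuous paths (Proposition 3.1 below). Our first theorem gives a statement that does hold in this generality. One explicit estimator has the upper box dimension as its almost sure limit superior for every continuous path. It needs no Hölder condition, no existence of the box dimension and no knowledge of the noise variance. For any given field, a slow enough cutoff turns the limit superior into a limit.

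### 1.2 The resolution problem

The second question raised by [20] is how fine the resolution may be. Let $n=2^J$ be the number of lattice points on each axis, and use boxes of side $2^{-j_n}$, where $j_n/J\to\rho$. For paths of index $\beta\in(0,1)$, defined in Section 3.2, two exponents matter:

$$\gamma_0=\frac{N}{2\beta+N},\qquad \gamma=\frac{4N}{8\beta+3N}>\gamma_0. \tag{1}$$

When $\rho>\gamma_0$, the relevant Haar coefficients are smaller than the noise and universal thresholding removes all of them. Our statistic is nevertheless strongly consistent for every $\rho\le\min(1,\gamma)$.

The question of resolution has content only if the statistic is tied to the boxes of side $2^{-j_n}$, since otherwise one could report an estimate computed at a coarser scale. We require that it not overcount these boxes, whatever the continuous path. This is the counterpart of the familiar property that soft thresholding creates no spurious roughness [9]. Under this requirement we show that $\gamma$ cannot be improved for fractional Brownian or Matérn fields.

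Several ingredients are borrowed. One-sided inference for semicontinuous functionals goes back to Donoho [8]. Representing a functional as a limit superior is a theme of descriptive set theory; see [11]. Empirical characteristic functions are used to study many small normal means in [4, 16]. Moment matching for $L^1$-type functionals comes from [19], and its Hermite form from [3].

The closest testing result is that of Kania et al. [18], who determine, up to logarithms, the worst-case separation for testing the size of the $\ell_1$ norm of a Gaussian mean. In the worst case the order of this norm can be certified only when the average coordinate is about as large as the noise. We keep validity for all means, but need power only when the coordinates have comparable sizes. A fourth moment then gives access to much smaller signals. To the best of our knowledge, the exponent $\gamma$ has not appeared in dimension estimation.

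Section 2 contains two deterministic inequalities. Section 3 defines the estimator and states the theorems. Section 4 evaluates the limits for images, and Section 5 discusses the scope of the results. The theorems are proved in the appendices.

## 2. PRELIMINARIES

Let $x$ be continuous on $\mathbf I_0=[0,1]^N$, with graph $G_x$. Let $\mathcal Q_j$ be the family of the $2^{Nj}$ half-open dyadic cubes of side $2^{-j}$ in $\mathbf I_0$, and let $\mathbb L_j$ be the set of their lower corners. Put $\operatorname{osc}(x;Q)=\sup_Qx-\inf_Qx$ and

$$\operatorname{Osc}(x;j)=\sum_{Q\in\mathcal Q_j}\operatorname{osc}(x;Q),\qquad \omega_j=\max_{Q\in\mathcal Q_j}\operatorname{osc}(x;Q).$$

Counting the boxes above each cube shows that $\mathcal C_{2^{-j}}(G_x)$ and $2^{Nj}+2^j\operatorname{Osc}(x;j)$ agree up to factors depending only on $N$ [17]. Hence

$$\overline{\dim}_{\rm B}G_x=\limsup_{j\to\infty}d_j(x),\qquad d_j(x)=\frac1j\log_2\big(2^{Nj}+2^j\operatorname{Osc}(x;j)\big), \tag{2}$$

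and $\dim_{\rm B}G_x$ exists exactly when $d_j(x)$ converges.

We use the discrete Haar system on $\mathbb L_J$. For $0\le i<J$, put $v_i=2^{N(J-i)/2}$. A Haar vector of level $i$ is specified by a cube $Q\in\mathcal Q_i$ and a nonempty set of axes. It vanishes outside $Q$. On $Q$ it equals $v_i^{-1}$ times a product of signs, one for each chosen axis, recording which half of $Q$ contains the point. These vectors are orthonormal, and level $i$ has $K_i=(2^N-1)2^{Ni}$ of them.

Write $w$ for the scalar product of $x|_{\mathbb L_J}$ with a Haar vector, $\operatorname{av}_i$ for the average over level $i$, and $\mu_i=\operatorname{av}_i|w|$.

**Lemma 2.1.** *Every coefficient of level $i<J$ satisfies $|w|\le v_i\omega_i$. For $i\le j\le J$,*

$$\operatorname{Osc}(x;j)\ge 2^{(N-1)j+i}\mu_i/v_i .$$

*Proof.* Fix a Haar vector on $Q$ and one of its axes. The lattice points of $Q$ form $v_i^2/2$ pairs, at distance $2^{-i-1}$ along this axis, on which the vector takes opposite values. The cubes of $\mathcal Q_j$ inside $Q$ form $2^{(N-1)(j-i)}$ rows along this axis, and the rows hold equally many pairs. By continuity, the increment of $x$ over a pair is at most the sum of the oscillations in its row. Therefore

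$$|w|\le v_i2^{-(N-1)(j-i)}\sum_{R\in\mathcal Q_j,\,R\subset Q}\operatorname{osc}(x;R).$$

Take $j=i$ for the first claim, and average over the level for the second. ∎

The next lemma is a bounded version of the classical interpolation between first, second and fourth moments.

**Lemma 2.2.** *For a finite family of real numbers $w$, let $c(u)=\operatorname{av}\cos(uw)$. If $0<a\le1-c(1)$, $b\ge0$ and $c(2)\le(1+b)c(1)^4$, then*

$$\operatorname{av}|w|\ge \frac{2a^{3/2}}{(6a^2+b)^{1/2}}.$$

*Proof.* Put $g=1-\cos w$, $A=\operatorname{av}g$, $B=\operatorname{av}g^2$ and $c=c(1)=1-A$. Then

$$2B=3-4c+c(2)\le(1-c)^2(c^2+2c+3)+b\le6A^2+b .$$

Hölder's inequality gives $A\le(\operatorname{av}g^{1/2})^{2/3}B^{1/3}$, and $|w|\ge(2g)^{1/2}$. Hence $\operatorname{av}|w|\ge2A^{3/2}(6A^2+b)^{-1/2}$. The right side increases with $A$. ∎

## 3. FRACTAL DIMENSION ESTIMATION

### 3.1 Consistent estimation

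Let $n=2^J$, $J\ge2$, and $n_*=n^N$. We observe

$$y(\mathbf t)=x(\mathbf t)+\varepsilon(\mathbf t),\qquad \mathbf t\in\mathbb L_J, \tag{3}$$

where the errors are independent $N(0,\sigma^2)$ and $\sigma>0$ is fixed but unknown. The continuous function $x$ is either fixed, in which case we write $P_x$, or a path of a random field $X$ independent of the errors. The error arrays for different $n$ may be dependent in any way.

Let $w'$ denote the Haar coefficients of $y$. For $u=1,2$ define

$$\delta_i=2\Big(\frac{\log n_*}{K_i}\Big)^{1/2},\qquad c_i^\pm(u)=\big(|\operatorname{av}_i\cos(uw')|\pm\delta_i\big)_+ .$$

The finest level provides a noise estimate and a threshold,

$$\hat\sigma^2=-2\log c^-_{J-1}(1),\qquad \lambda=4\hat\sigma(\log n_*)^{1/2},$$

both infinite if $c_{J-1}^-(1)=0$. Set

$$a_i=\Big(1-\frac{c_i^+(1)}{c^-_{J-1}(1)}\Big)_+,\qquad b_i=\Big(\frac{c_i^+(2)}{c_i^-(1)^4}-1\Big)_+ .$$

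Noise multiplies the expected cosines by $e^{-\sigma^2u^2/2}$, and this factor cancels in both ratios. The two lemmas suggest

$$\hat\mu_i=\max\Big\{\operatorname{av}_i(|w'|-\lambda)_+,\ \frac{2a_i^{3/2}}{(6a_i^2+b_i)^{1/2}}\Big\},\qquad V_j=\max_{0\le i\le\min(j,J-1)}\frac{2^{(N-1)j+i}\hat\mu_i}{v_i}. \tag{4}$$

The second entry of $\hat\mu_i$ is taken to be zero if any denominator in its definition vanishes.

An arbitrary continuous path may owe its oscillation to very thin peaks. To capture them we also shrink the ranges of local averages. For a function $g$ on $\mathbb L_L$, a cube $Q\in\mathcal Q_j$ and $j\le m\le L$, let $r_{m,L}(g;Q)$ be the largest minus the smallest of the averages of $g$ over the sets $R\cap\mathbb L_L$, where $R\in\mathcal Q_m$ and $R\subset Q$. Put

$$F_j(g;L,\ell)=\max_{j\le m\le L}\sum_{Q\in\mathcal Q_j}\big(r_{m,L}(g;Q)-2^{-N(L-m)/2}\ell\big)_+,$$

with $F_j=0$ for $j>L$. We use it on the full lattice and on the next coarser one:

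$$U_j=F_j(y;J,\lambda),\qquad U_j^\circ=F_j(y;J-1,4\lambda).$$

The statistic at resolution $j$, for $1\le j\le J$, is

$$T(y;j)=\frac1j\log_2\big(2^{Nj}+2^j\max\{U_j,V_j\}\big). \tag{5}$$

It remains to select the resolution. Fix integers $k_n\to\infty$ with $1\le k_n\le J$, and define

$$\hat k=\min\big\{j\ge1:\ j=k_n\ \text{ or }\ \lceil U_j^\circ\rceil<\lceil U_j\rceil\big\},\qquad \hat D_n=\max_{\hat k\le j\le J}T(y;j). \tag{6}$$

Thus a coarse resolution stays in the maximum whenever the latest refinement of the lattice has raised its count.

**Theorem 3.1.** *Under model (3) the following hold.*

*(i) For every continuous $x$ and every $n$,*

$$P_x\{T(y;j)\le d_j(x)\text{ for all }1\le j\le J\}\ge1-6/n_* .$$

*(ii) For every continuous $x$ and every choice of $k_n\to\infty$,*

$$\limsup_{n\to\infty}\hat D_n=\overline{\dim}_{\rm B}G_x\quad\text{almost surely.}$$

*(iii) For every random field $X$ with continuous paths there is a deterministic sequence $k_n^*\to\infty$, depending on the joint law of the field and the errors, such that $\hat D_n\to\overline{\dim}_{\rm B}G_X$ almost surely whenever $k_n\to\infty$ and $k_n\le k_n^*$.*

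The proof is in Appendix A. The next proposition shows that no estimator can replace the limit superior in (ii) by a limit. In particular, the sequence in (iii) has to depend on the field.

**Proposition 3.1.** *Suppose that statistics $S_n$ converge to $N$ in probability for every Lipschitz path. Then there is a continuous path with $\dim_{\rm B}G_x=N+1$ for which a subsequence of $S_n$ converges to $N$ in probability.*

*Proof.* Start from $x_1=0$ and $J_0=1$. Given a Lipschitz function $x_r$, choose $J_r>J_{r-1}$ such that $P_{x_r}\{|S_n-N|>1/r\}\le1/r$ at $n=2^{J_r}$. In the interior of each cube of $\mathcal Q_{r^2}$ choose distinct points $\mathbf s,\mathbf t\notin\mathbb L_{J_r}$ with $x_r(\mathbf s)\ge x_r(\mathbf t)$. Obtain $x_{r+1}$ by adding a Lipschitz function with values in $[0,8^{-r}]$ that equals $8^{-r}$ at every $\mathbf s$ and vanishes at every $\mathbf t$ and on $\mathbb L_{J_r}$.

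The lattices are nested, so the uniform limit $x$ agrees with $x_r$ on $\mathbb L_{J_r}$. This gives the subsequence. For the pairs of stage $r$ we have $x(\mathbf s)-x(\mathbf t)\ge8^{-r}/2$. Hence $\operatorname{Osc}(x;j)\ge2^{Nj}8^{-r}/2$ for $(r-1)^2<j\le r^2$, and $d_j(x)\to N+1$. ∎

### 3.2 Properties for the index-β family

Let $\Pi_ix$ be obtained by replacing $x$ with its mean on each cube of $\mathcal Q_i$. We say that a continuous path has *index* $\beta\in(0,1)$ if

$$\omega_i\le2^{-\beta i+o(i)}\quad\text{and}\quad\|x-\Pi_ix\|_{L^1}\ge2^{-\beta i-o(i)}. \tag{7}$$

Since $\|x-\Pi_ix\|_{L^1}\le2^{-Ni}\operatorname{Osc}(x;i)\le\omega_i$, such a path has box dimension $N+1-\beta$. Condition (7) involves no probability model. It holds for index-β Gaussian fields in the two-sided sense of [1, Chapter 8], and stationarity of the increments is not needed.

**Lemma 3.1.** *Let $X$ be a centered Gaussian field with continuous paths such that $E\{X(\mathbf s)-X(\mathbf t)\}^2=\|\mathbf s-\mathbf t\|^{2\beta+o(1)}$ uniformly as $\|\mathbf s-\mathbf t\|\to0$. Then almost every path has index $\beta$.*

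*Proof.* Kolmogorov's continuity criterion gives the first part of (7). Let $\mathbf h=(2^{-i-1},0,\dots,0)$, and let $W_i$ be the union of the lower halves, along the first axis, of the cubes of $\mathcal Q_i$. It has measure $1/2$, and

$$\|X-\Pi_iX\|_{L^1}\ge\int_{W_i}|X(\mathbf t+\mathbf h)-X(\mathbf t)|\,d\mathbf t .$$

Fix $\kappa>0$. For large $i$ these increments have standard deviation at least $2^{-(\beta+\kappa)i}$. The set on which the integrand is below $2^{-(\beta+2\kappa)i}$ therefore has expected measure at most $2^{-\kappa i}$. By Markov's inequality and the Borel–Cantelli lemma, its measure is eventually below $1/4$. Let $\kappa\downarrow0$ along a sequence. ∎

Suppose that $x$ has index $\beta$ and $j_n/J\to\rho>\gamma_0$. By Lemma 2.1, all coefficients of level at least $j_n$ are $O(n^{-c})$ for some $c>0$. By the Gaussian tail bound, the probability that any of the corresponding $|w'|$ exceeds the universal threshold $\sigma(2\log n_*)^{1/2}$ tends to zero. Shrinkage therefore leaves nothing to count at these levels.

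The statistic (5) continues to work. With $\gamma$ as in (1), put

$$D(\rho)=N+(1-\beta)\min\{1,\gamma/\rho\},\qquad D(0)=N+1-\beta .$$

**Theorem 3.2.** *Let $x$ have index $\beta\in(0,1)$, and let $j_n\to\infty$ with $j_n\le J$ and $j_n/J\to\rho\in[0,1]$. Under model (3), almost surely,*

$$D(\rho)\le\liminf_{n\to\infty}T(y;j_n)\le\limsup_{n\to\infty}T(y;j_n)\le N+1-\beta .$$

*In particular, $T(y;j_n)\to\dim_{\rm B}G_x$ almost surely if $\rho\le\gamma$. When $\beta\le N/8$ this covers every $\rho$, including the choice $j_n=J$.*

The proof is in Appendix B. The statistic uses neither $\beta$ nor $\sigma$. Since $\hat D_n\ge T(y;k_n)$, any cutoff with $k_n\to\infty$ and $k_n=o(J)$ makes $\hat D_n$ strongly consistent for all paths that have an index.

### 3.3 The finest resolution

Call statistics $S_n$ *conservative at resolution $j_n$* if, for each $\kappa>0$,

$$\sup_{x\ \text{continuous}}P_x\{S_n>d_{j_n}(x)+\kappa\}\to0 .$$

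By Theorem 3.1(i), $T(y;j_n)$ is conservative.

Consider a centered Gaussian field with continuous paths whose covariance is

$$\int e^{\mathrm i\langle\mathbf t-\mathbf s,\mathbf z\rangle}f(\mathbf z)\,d\mathbf z\qquad\text{or}\qquad\int(e^{\mathrm i\langle\mathbf t,\mathbf z\rangle}-1)(e^{-\mathrm i\langle\mathbf s,\mathbf z\rangle}-1)f(\mathbf z)\,d\mathbf z .$$

We call these the stationary and the pinned case. The density $f\ge0$ is even, and $f$ or $\min(1,\|\mathbf z\|^2)f$, respectively, is integrable. Assume that $f$ is smooth on $\|\mathbf z\|\ge1$ and satisfies there, for some $c>0$ and every multi-index $\alpha$,

$$f(\mathbf z)\ge c\|\mathbf z\|^{-2\beta-N},\qquad|\partial^\alpha f^{1/2}(\mathbf z)|\le C_\alpha\|\mathbf z\|^{-\beta-N/2-|\alpha|}. \tag{8}$$

The incremental variance then has order $\|\mathbf s-\mathbf t\|^{2\beta}$ at small distances, so Lemma 3.1 applies. Examples are the fractional Brownian field, with $f\propto\|\mathbf z\|^{-2\beta-N}$, and the Matérn fields, with $f\propto(a^2+\|\mathbf z\|^2)^{-\beta-N/2}$.

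**Theorem 3.3.** *Let $X$ be such a field, with $\beta\in(0,1)$, observed under model (3). Let $j_n\to\infty$ with $j_n\le J$ and $j_n/J\to\rho$.*

*(i) If $\rho>\gamma$, then for each $\kappa>0$ there is $c>0$ such that, for all large $n$ and every statistic $S$,*

$$P\{S>D(\rho)+2\kappa\}\le\sup_{x\ \text{continuous}}P_x\{S>d_{j_n}(x)+\kappa\}+n^{-c}. \tag{9}$$

*The statistic may depend on $\sigma$ and on the law of $X$. In particular, no statistic that is conservative at resolution $j_n$ is consistent for $\dim_{\rm B}G_X$.*

*(ii) For every $\rho\in[0,1]$, $T(y;j_n)\to D(\rho)$ almost surely.*

The proof is in Appendix C. For these fields, (5) thus has the smallest asymptotic error of any conservative statistic, at every $\rho$.

## 4. NUMERICAL VALUES

Table 1 evaluates the formulas for images, where $N=2$. The last column uses $\rho=0.9$, the ratio in the simulations of [20], which take resolution 9 on a $1024\times1024$ lattice. The entries are asymptotic values, not simulation results.

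*Table 1. Critical resolution exponents and the limit in Theorem 3.3 for $N=2$*

| $\beta$ | dimension | $\gamma_0$ | $\min(1,\gamma)$ | $D(0.9)$ |
|---|---|---|---|---|
| 0.1 | 2.9 | 0.909 | 1 | 2.900 |
| 0.3 | 2.7 | 0.769 | 0.952 | 2.700 |
| 0.5 | 2.5 | 0.667 | 0.800 | 2.444 |
| 0.7 | 2.3 | 0.588 | 0.690 | 2.230 |
| 0.9 | 2.1 | 0.526 | 0.606 | 2.067 |

## 5. DISCUSSION

The exponent $\gamma$ has a simple interpretation. Suppose that a level holds $K$ coefficients of size $\tau$, in units of the noise. Thresholding needs $\tau$ to exceed one. The energy of the level is measurable once $\tau^2\gg K^{-1/2}$, but energy can be concentrated in a few peaks that occupy few boxes. To exclude this one must also measure the fourth moment, which requires $\tau^4\gg K^{-1/2}$. Substituting $K=2^{Ni}$ and $\tau=v_i2^{-\beta i}$ gives $i<\gamma J$.

The results concern limits and admissible resolutions, and we claim no convergence rate. The gain beyond $\gamma_0$ uses the normality of the errors. We have also worked with cubic lattices. A rectangular dyadic lattice, as allowed in [20], contains a cubic one to which Theorems 3.1 and 3.2 apply, but we do not claim that discarding the other points is optimal.

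## APPENDIX A. PROOF OF THEOREM 3.1

Fix $x$ and put $c_i(u)=\operatorname{av}_i\cos(uw)$ and $\zeta=2\sigma(\log n_*)^{1/2}$. Let $E_J$ be the event that the following bounds hold:

- $|\operatorname{av}_i\cos(uw')-e^{-\sigma^2u^2/2}c_i(u)|\le\delta_i$ for $u=1,2$ and all $i<J$;
- $|w'-w|\le\zeta$ for all Haar coefficients;
- the average of $\varepsilon$ over $R\cap\mathbb L_L$ has modulus at most $2^{-N(L-m)/2}\zeta$, for $L\in\{J-1,J\}$, $m\le L$ and $R\in\mathcal Q_m$.

The variables $w'-w$ are independent $N(0,\sigma^2)$. By Hoeffding's inequality the first group fails with probability at most $4Jn_*^{-2}\le2/n_*$. The other two groups contain at most $4n_*$ bounds, each failing with probability at most $n_*^{-2}$. Thus $P_x(E_J)\ge1-6/n_*$, and almost surely $E_J$ holds for all large $J$.

*Part (i).* Work on $E_J$. If $\lambda=\infty$, then $U_j=V_j=0$ and there is nothing to prove. Otherwise, the inequalities

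$$c_i^-(u)\le e^{-\sigma^2u^2/2}|c_i(u)|\le c_i^+(u)$$

give $c_{J-1}^-(1)\le e^{-\sigma^2/2}$, and hence $\lambda\ge2\zeta$. They also give $a_i\le1-c_i(1)$ and, when $b_i$ is defined,

$$c_i(2)\le e^{2\sigma^2}(1+b_i)c_i^-(1)^4\le(1+b_i)c_i(1)^4 .$$

By Lemma 2.2 and the bound $(|w'|-\lambda)_+\le|w|$, we have $\hat\mu_i\le\mu_i$. Lemma 2.1 then yields $V_j\le\operatorname{Osc}(x;j)$.

Noise changes each $r_{m,L}$ by at most $2^{-N(L-m)/2}\lambda$. Therefore, for $q\ge1$ and $L\in\{J-1,J\}$,

$$F_j(x;L,(q+1)\lambda)\le F_j(y;L,q\lambda)\le F_j(x;L,(q-1)\lambda)\le\operatorname{Osc}(x;j). \tag{10}$$

In particular $U_j\le\operatorname{Osc}(x;j)$, which proves (i).

*Part (ii).* Fix an outcome for which $E_J$ holds eventually. We display the dependence on $J$ where needed. The coefficients of level $J-1$ are bounded by $2^{N/2}\omega_{J-1}\to0$, so $\hat\sigma\to\sigma$. It follows that $\lambda_J=O(J^{1/2})$ and $\lambda_J/\lambda_{J-1}\to1$. Choose $J_0$ such that $E_J$ holds for $J\ge J_0$, with $\lambda_J$ finite, and $3\lambda_J\ge2\lambda_{J-1}$ for $J>J_0$. By (10), for $J>J_0$ and all $j$,

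$$U_j^{\circ(J)}\le F_j(x;J-1,3\lambda_J)\le F_j(x;J-1,2\lambda_{J-1})\le U_j^{(J-1)}. \tag{11}$$

For fixed $j$, take $m=\lfloor J/2\rfloor$ in the definition of $F_j$. The threshold tends to zero, and $r_{m,L}(x;Q)\ge\operatorname{osc}(x;Q)-2\omega_m$. By (10), both $U_j$ and $U_j^\circ$ tend to $\operatorname{Osc}(x;j)$ and eventually do not exceed it. The ceiling function is left-continuous, so eventually

$$\lceil U_j^\circ\rceil=\lceil U_j\rceil=\lceil\operatorname{Osc}(x;j)\rceil .$$

Hence $\hat k\to\infty$. Together with part (i) and (2), this gives $\limsup\hat D_n\le\overline{\dim}_{\rm B}G_x$.

The reverse inequality is immediate for constant $x$, since $T\ge N$. Otherwise $\operatorname{Osc}(x;j)>0$ for all $j$. Given $j>J_0$, let $J(j)$ be the least $J\ge j$ with $\lceil U_j^{(J)}\rceil=\lceil\operatorname{Osc}(x;j)\rceil$. Since $U_j^{(j)}=0$, we have $J(j)>j$. At $J=J(j)$, minimality and (11) give

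$$\lceil U_j^{\circ(J)}\rceil\le\lceil U_j^{(J-1)}\rceil<\lceil U_j^{(J)}\rceil .$$

At this sample size $\hat k\le j$ and $U_j\ge\operatorname{Osc}(x;j)-1$. Consequently

$$\hat D_n\ge T(y;j)\ge d_j(x)-1/j .$$

Since $J(j)\to\infty$, this proves (ii).

*Part (iii).* Let $\Delta=\overline{\dim}_{\rm B}G_X$ and $M_{k,J}=\max_{k\le j\le J}T(y;j)$. Conditionally on $X$, the preceding argument shows that $T(y;j)\to d_j(X)$ for each fixed $j$. Hence $\liminf_JM_{k,J}\ge\Delta$ almost surely for each $k$. Choose strictly increasing integers $J_k\ge k$ with

$$P\{M_{k,J}<\Delta-1/k\text{ for some }J\ge J_k\}\le2^{-k}.$$

Put $k_n^*=\max\{k:J_k\le J\}$, and $k_n^*=1$ if $J<J_1$. If $k_n\le k_n^*$, the Borel–Cantelli lemma gives $\hat D_n\ge M_{k_n^*,J}\ge\Delta-1/k_n^*$ for all large $n$, almost surely. Part (ii) completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 3.2

Fix an outcome for which $E_J$ holds eventually. The upper bound follows from $T(y;j)\le d_j(x)$.

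For the lower bound write $j=j_n$. Choose $\eta\in(0,1)$ such that $\rho'=(1-\eta)\min(\rho,\gamma)$ differs from $\gamma_0$. Put $r=\lfloor(1-\eta)\min(j,\gamma J)\rfloor$. Then $r\to\infty$ and $r/J\to\rho'<\min(1,\gamma)$.

We first find a level near $r$ whose coefficients have the expected size. Let $\bar x$ be the step function that is constant on each cube of $\mathcal Q_J$ and agrees with $x$ on $\mathbb L_J$. By (7), the inequality $\rho'<1$ and the Haar expansion of $\bar x$,

$$2^{-\beta r-o(r)}\le\|x-\Pi_rx\|_{L^1}-2\omega_J\le\|\bar x-\Pi_r\bar x\|_{L^1}\le2^N\sum_{i=r}^{J-1}\mu_i/v_i .$$

Since $\mu_i/v_i\le\omega_i\le2^{-\beta i+o(i)}$, the terms with $i>2r$ are negligible. Some $i\in[r,2r]$ with $i<J$ therefore satisfies $\mu_i/v_i\ge2^{-\beta r-o(r)}$. The same upper bound forces $i=r+o(r)$, so $i\le j$ eventually. At this level, with $\tau=v_i2^{-\beta i}$,

$$\mu_i=\tau2^{o(i)},\qquad\max|w|=\tau2^{o(i)},\qquad\frac{\log_2\tau}{J}\to\frac{N-(N+2\beta)\rho'}2 . \tag{12}$$

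We claim that

$$\hat\mu_i\ge\tau2^{-o(i)}. \tag{13}$$

If $\rho'<\gamma_0$, then $\mu_i$ grows exponentially in $J$, while $\lambda=O(J^{1/2})$. The first entry in (4) gives $\hat\mu_i\ge\mu_i-2\lambda\ge\mu_i/2$ eventually, which proves (13).

If $\rho'>\gamma_0$, then $\tau$ decays exponentially in $J$, and $i$ has the same order as $J$. Put

$$A=\operatorname{av}_i(1-\cos w),\qquad B=\operatorname{av}_i(1-\cos w)^2,\qquad A'=1-c_{J-1}(1).$$

Since $w^2/4\le1-\cos w\le w^2/2$ for small $w$, (12) gives

$$A=\tau^22^{o(J)},\qquad B\le\tau^42^{o(J)}.$$

Moreover $A'\le2^N\omega_{J-1}^2=o(A)$, because $\rho'<1$. The inequality $\rho'<\gamma$ is equivalent to $-N\rho'/2<2\{N-(N+2\beta)\rho'\}$, so

$$\delta_{J-1}\le\delta_i=o(\tau^4).$$

Now $c_i(1)$, $c_i(2)$ and $c_{J-1}(1)$ all tend to one. The first group of bounds in $E_J$ therefore gives

$$a_i=\Big(1-\frac{1-A}{1-A'}\Big)_++O(\delta_i)=A(1+o(1)).$$

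Since $c_i(2)=1-4A+2B\le(1-A)^4+2B$, it also gives

$$b_i\le\frac{2B}{(1-A)^4}+O(\delta_i)\le\tau^42^{o(J)}.$$

Substituting in the second entry of (4) proves (13).

By (4) and (13), $V_j\ge2^{(N-1)j+(1-\beta)i-o(i)}$. Hence

$$\liminf T(y;j)\ge N+(1-\beta)\lim\frac ij=N+(1-\eta)\{D(\rho)-N\}.$$

At most one value of $\eta$ was excluded, so we may let $\eta\downarrow0$. ∎

## APPENDIX C. PROOF OF THEOREM 3.3

For $\rho\le\gamma$, part (ii) follows from Lemma 3.1 and Theorem 3.2. For $\rho>\gamma$, those results give the lower bound in (ii). The upper bound follows from (9), Theorem 3.1(i) and the Borel–Cantelli lemma, since $n$ runs through the powers of two.

It remains to prove (9). Its hypothesis implies $\gamma<1$, that is, $\beta>N/8$. We construct a field with far less oscillation than $X$ and almost the same law of observations. Below, $j=j_n$, $|\cdot|$ is the maximum norm, and $\bar{\mathbb L}_m=2^{-m}\mathbb Z^N\cap\mathbf I_0$. Constants do not depend on $i$, $j$ or $J$.

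*Step 1. A localized expansion.* We use a frame version of the wavelet expansions of Gaussian fields in [2]. Choose a smooth, real, even function $\chi$, supported in $1/2\le\|\mathbf z\|\le2$, with $\sum_{i\in\mathbb Z}\chi(2^{-i}\mathbf z)^2=1$ for $\mathbf z\ne0$. For $i\ge1$ put

$$g_i(\mathbf z)=2^{i(\beta+N/2)}f(2^i\mathbf z)^{1/2}\chi(\mathbf z),\qquad\Psi_i(\mathbf s)=(2\pi)^{-N/2}\int e^{\mathrm i\langle\mathbf s,\mathbf z\rangle}g_i(\mathbf z)\,d\mathbf z .$$

By (8), each derivative of $g_i$ is bounded uniformly in $i$. The real functions $\Psi_i$ thus satisfy, for every $M$,

$$|\Psi_i(\mathbf s)|+|\nabla\Psi_i(\mathbf s)|\le C_M(1+|\mathbf s|)^{-M}. \tag{14}$$

Parseval's identity on $(-\pi,\pi)^N$ gives

$$\sum_{\mathbf k\in\mathbb Z^N}\Psi_i(\mathbf s-\mathbf k)\Psi_i(\mathbf s'-\mathbf k)=\int e^{\mathrm i\langle\mathbf s-\mathbf s',\mathbf z\rangle}g_i(\mathbf z)^2\,d\mathbf z .$$

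Let $\psi_{i\mathbf k}(\mathbf t)=\Psi_i(2^i\mathbf t-\mathbf k)$ in the stationary case, and subtract the constant $\Psi_i(-\mathbf k)$ in the pinned case. Comparing covariances, we see that on $\bar{\mathbb L}_J$ the field $X$ has the law of

$$X_0+\sum_{i\ge1}2^{-\beta i}\sum_{\mathbf k}\xi_{i\mathbf k}\psi_{i\mathbf k}. \tag{15}$$

Here the $\xi_{i\mathbf k}$ are independent standard normal variables, and the series converges in mean square. The independent Gaussian field $X_0$ has spectrum in $\|\mathbf z\|\le2$. All its mean square derivatives exist, so by Sobolev embedding it has a version with $E\sup_{\mathbf I_0}|\nabla X_0|<\infty$.

*Step 2. A sparse field.* Fix $0<\eta<\min(\rho-\gamma,\kappa\rho/2)$ and let $i_0=\lceil(\gamma+\eta)J\rceil$. Then $i_0<j$ for large $n$. For $i\ge i_0$ put $i'=\min(i,J)$ and

$$p_i=2^{-2(N-\beta)(i'-i_0)},\qquad\Lambda_i=\{\mathbf k:2^{\beta i/(2N)}<|\mathbf k|\le2^{i+1}\}.$$

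For $i>i_0$ and $\mathbf k\in\Lambda_i$, replace $\xi_{i\mathbf k}$ in (15) by an independent variable $\xi'_{i\mathbf k}$ that takes each of the values $\pm p_i^{-1/2}$ with probability $p_i/2$ and is zero otherwise. This preserves the first three moments, while $E|\xi'_{i\mathbf k}|=p_i^{1/2}$. Let $\tilde X$ be the multilinear interpolant of the resulting values on $\bar{\mathbb L}_J$. It is a continuous random field.

*Step 3. Its oscillation.* For $g$ on $\bar{\mathbb L}_J$, let $[g]$ be the sum, over $Q\in\mathcal Q_j$, of the ranges of $g$ on $\bar Q\cap\bar{\mathbb L}_J$. This is a seminorm that vanishes on constants, and $[\tilde X]=\operatorname{Osc}(\tilde X;j)$. With $m=\min\{\max(i,j),J\}$, (14) implies

$$[\psi_{i\mathbf k}]\le C2^{-(j-i)_+}\sum_{\mathbf t\in\bar{\mathbb L}_m}(1+|2^i\mathbf t-\mathbf k|)^{-2N}. \tag{16}$$

For $i\le j$ this follows from the gradient bound on each cube. For $i>j$, bound each range by twice the maximum of $|\Psi_i(2^i\mathbf t-\mathbf k)|$, and note that every point of $\bar Q\cap\bar{\mathbb L}_J$ lies within $2^{-i}$ of $\bar Q\cap\bar{\mathbb L}_m$.

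Put $\Gamma_i=2^{Nm-(j-i)_+}$. Summation in (16) gives

$$\sum_{\mathbf k}[\psi_{i\mathbf k}]\le C\Gamma_i,\qquad\sum_{|\mathbf k|>2^{i+1}}[\psi_{i\mathbf k}]\le C2^{-Ni}\Gamma_i,\qquad[\psi_{i\mathbf k}]\le C2^{(N-1)j}.$$

There are at most $C2^{\beta i/2}$ indices with $|\mathbf k|\le2^{\beta i/(2N)}$. Also $2^{-Ni}\le p_i^{1/2}$ and $E[X_0]\le C2^{(N-1)j}$. Therefore

$$E\operatorname{Osc}(\tilde X;j)\le C2^{(N-1)j}+C\sum_{1\le i\le i_0}2^{-\beta i}\Gamma_i+C\sum_{i>i_0}2^{-\beta i}p_i^{1/2}\Gamma_i .$$

For $i\le j$ we have $\Gamma_i=2^{(N-1)j+i}$, and for $i>j$ we have $\Gamma_i=2^{Ni'}$. In both cases $\Gamma_i\le2^{(N-1)j+i_0+N(i'-i_0)}$ when $i>i_0$. Thus the $i$th term of the last sum is at most $2^{(N-1)j+(1-\beta)i_0}2^{-\beta(i-i')}$, and

$$E\operatorname{Osc}(\tilde X;j)\le CJ\,2^{(N-1)j+(1-\beta)i_0}.$$

By Markov's inequality, outside an event of probability at most $CJ2^{-\eta J}$,

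$$d_j(\tilde X)\le N+\frac{(1-\beta)i_0+\eta J+1}{j}.$$

The right side has a limit no larger than $D(\rho)+2\eta/\rho$. Hence, for large $n$,

$$P\{d_j(\tilde X)>D(\rho)+\kappa\}\le CJ2^{-\eta J}. \tag{17}$$

*Step 4. Comparison of one coefficient.* Let $\xi$ and $Z$ be standard normal, and let $\xi'$ be the three-point variable of Step 2 with parameter $p$, all independent. Suppose that $\theta^2\le p/2$. Denote the densities of $Z$, $\theta\xi+Z$ and $\theta\xi'+Z$ by $\varphi$, $q$ and $q'$. Then $q\ge\varphi/2$. Expanding $q/\varphi$ and $q'/\varphi$ in Hermite polynomials, as in [3], gives

$$\int\frac{(q'-q)^2}{q}\le2\sum_{s\ge2}\theta^{4s}\frac{\{p^{1-s}-(2s-1)!!\}^2}{(2s)!}\le2\sum_{s\ge2}\theta^{4s}p^{2-2s}\le\frac{3\theta^8}{p^2}. \tag{18}$$

Here we used $\{(2s-1)!!\}^2\le(2s)!$ and $p\le1$.

*Step 5. Comparison of one level.* Put $\tau_i=2^{-\beta i+N(J-i)_+/2}$. For $i>i_0$, let $H_i$ be the matrix with entries $2^{-\beta i}\psi_{i\mathbf k}(\mathbf t)$, where $\mathbf t\in\mathbb L_J$ and $\mathbf k\in\Lambda_i$.

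In the stationary case, (14) bounds its absolute row sums by $C2^{-\beta i}$ and its absolute column sums by $C2^{-\beta i+N(J-i)_+}$. Schur's test gives $\|H_i\|\le C\tau_i$ in operator norm. The pinned case adds a matrix of rank one, whose norm is

$$2^{-\beta i}\Big(n_*\sum_{\mathbf k\in\Lambda_i}\Psi_i(-\mathbf k)^2\Big)^{1/2}\le C2^{-\beta i}.$$

This bound follows from (14) with $M$ large, because $n_*\le2^{Ni/\gamma}$ and $|\mathbf k|>2^{\beta i/(2N)}$ on $\Lambda_i$. In both cases, therefore, $\|H_i\|\le\sigma\theta_i$, where $\theta_i=C_1\tau_i$ for a constant $C_1$.

We check the condition of Step 4. The function $i\mapsto\log_2(\tau_i^2/p_i)$ is affine on $[i_0,J]$ and decreasing afterwards. At $i_0$ it is at most $\{N-(N+2\beta)\gamma\}J$, and the coefficient is negative because $\gamma>\gamma_0$. At $J$ it is at most

$$2J\{(N-\beta)(1-\gamma)-\beta\}=-2J\,\frac{(N-3\beta)^2+7\beta^2}{8\beta+3N}.$$

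Hence $\theta_i^2\le p_i/2$ for all $i>i_0$ when $n$ is large.

For any coefficient vector $\boldsymbol\xi$ independent of the errors, $H_i\boldsymbol\xi+\varepsilon$ has the law of

$$\theta_i^{-1}H_i(\theta_i\boldsymbol\xi+\mathbf Z)+(\sigma^2I-\theta_i^{-2}H_iH_i^T)^{1/2}\mathbf Z',$$

where $\mathbf Z$ and $\mathbf Z'$ are independent standard normal vectors. It is thus a randomized function of $\theta_i\boldsymbol\xi+\mathbf Z$, whose coordinates are independent under both choices of coefficients. The Kullback–Leibler divergence is additive over coordinates, and each term is bounded by (18). By Pinsker's inequality, replacing the coefficients of level $i$ changes the law of the observations, in total variation, by at most

$$C2^{Ni/2}\tau_i^4/p_i . \tag{19}$$

The remaining terms of (15), replaced or not, form an independent summand and cannot increase this distance.

*Step 6. Conclusion.* At $i=i_0$,

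$$\log_2\big(2^{Ni/2}\tau_i^4/p_i\big)=-(4\beta+3N/2)(i_0-\gamma J)\le-\eta J .$$

As a function of $i$, this logarithm has slope $N/2-6\beta$ up to $J$ and slope $N/2-4\beta$ afterwards. Both are negative because $\beta>N/8$. The bounds (19) therefore sum to at most $C2^{-\eta J}$.

Replace the levels one at a time. The partially replaced vectors converge in mean square to $\tilde X|_{\mathbb L_J}$, so after adding the Gaussian errors their laws converge in total variation. Consequently the laws of $X+\varepsilon$ and $\tilde X+\varepsilon$ on $\mathbb L_J$ are within $C2^{-\eta J}$ of each other. Conditioning on $\tilde X$, we obtain

$$P\{S>D(\rho)+2\kappa\}\le\sup_xP_x\{S>d_j(x)+\kappa\}+P\{d_j(\tilde X)>D(\rho)+\kappa\}+C2^{-\eta J}.$$

By (17), this proves (9) with $c=\eta/2$. ∎

## REFERENCES

[1] Adler, R. J. (1981). *The geometry of random fields*. Wiley, Chichester.

[2] Benassi, A., Jaffard, S. and Roux, D. (1997). Elliptic Gaussian random processes. *Rev. Mat. Iberoamericana* **13** 19–90.

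[3] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[4] Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47** 93–126.

[5] Cholaquidis, A., Cuevas, A. and Pateiro-López, B. (2024). On consistent estimation of dimension values. arXiv:2412.13898.

[6] Cont, R. and Das, P. (2026). Measuring the roughness of a signal. arXiv:2610.05457.

[7] Deliu, A. and Jawerth, B. (1992). Geometrical dimension versus smoothness. *Constr. Approx.* **8** 211–222.

[8] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

[9] Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41** 613–627.

[10] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

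[11] Elekes, M., Flesch, J., Kiss, V., Nagy, D., Poór, M. and Predtetchinski, A. (2022). Games characterizing limsup functions and Baire class 1 functions. *J. Symb. Log.* **87** 1459–1473.

[12] Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* **35** 1947–1974.

[13] Gneiting, T., Ševčíková, H. and Percival, D. B. (2012). Estimators of fractal dimension: assessing the roughness of time series and spatial data. *Statist. Sci.* **27** 247–277.

[14] Hall, P. and Wood, A. (1993). On the performance of box-counting estimators of fractal dimension. *Biometrika* **80** 246–252.

[15] Jaffard, S. (1998). Oscillation spaces: properties and applications to fractal and multifractal functions. *J. Math. Phys.* **39** 4129–4141.

[16] Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. Ser. B* **70** 461–493.

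[17] Kamont, A. and Wolnik, B. (1999). Wavelet expansions and fractal dimensions. *Constr. Approx.* **15** 97–108.

[18] Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

[19] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[20] Taheriyoun, A. R. and Wang, Y. (2017). Box dimension estimation of multi-dimensional random fields via wavelet shrinkage. *Stat. Interface* **10** 207–216.

[21] Wang, Y. (1997). Fractal function estimation via wavelet shrinkage. *J. Roy. Statist. Soc. Ser. B* **59** 603–613.
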